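\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[sc]{titlesec}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\ph}{\varphi}
\newcommand{\bC}{\mathbb C}
\newcommand{\bD}{\mathbb D}
\newcommand{\bT}{\mathbb T}
\newcommand{\cR}{\mathcal R}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ol}{\overline}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\textsc{A short proof of the inner eigenvalue expansion for a class of Hessenberg Toeplitz matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
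We consider the Toeplitz matrices $T_n(a)$ generated by $a(t)=\frac1t(1-t)^{\al}f(t)$, where $0<\al<1$, the function $f$ is smooth and zero-free on the closed unit disk and analytic there except possibly at $1$, and the range of $a$ is a Jordan curve. Bogoya, Grudsky, and Serra-Capizzano gave a complete asymptotic expansion for the eigenvalues that stay away from the origin. We prove this expansion in two steps. Subtracting a pole and a Taylor polynomial yields the characteristic polynomial to all orders, and Lagrange's inversion formula then solves the characteristic equation. No oscillatory integrals, successive approximations, or earlier results on Toeplitz matrices are needed.

The expansion is uniform away from the origin and from the cusps of the curve, if it has any. We show that its first coefficient is necessarily unbounded near the corresponding points of the circle, and we obtain formulas for all the coefficients.
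\medskip\\
\noindent\textbf{MSC Classes}: Primary 15B05. Secondary 15A18, 41A60, 47B35.
\end{abstract}

\section{Introduction}

Write $\bD$ for the open unit disk, $\bT$ for its boundary, and $H^\infty$ for the bounded analytic functions in $\bD$. A function $a\in L^1(\bT)$ with Fourier coefficients $a_k$ generates the Toeplitz matrices $T_n(a)\equiv(a_{j-k})_{j,k=0}^{n-1}$. As in \cite{BGS}, we take
\[
a(t)=\frac{b(t)}{t},\qquad b(t)\equiv(1-t)^{\al}f(t),
\]
with the principal branch of the power, and we assume the following.
\begin{enumerate}[(i)]
\item $0<\al<1$ and $f\in C^\infty(\bT)\cap H^\infty$.
\item $f$ has no zeros in $\ol\bD$ and continues analytically to a neighborhood of $\bT\setminus\{1\}$.
\item $\cR(a)\equiv a(\bT)$ is a Jordan curve.
\end{enumerate}
By (i), the Taylor coefficients of $f$ decay faster than any power, so all derivatives of $f$ are continuous on $\ol\bD$. The matrices $T_n(a)$ are lower Hessenberg, and some of them arise from discretized fractional diffusion equations; see \cite{BGS}. We will use the constant and the set
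\[
c\equiv-\frac{f(1)}{\Gamma(-\al)}=\frac{f(1)\Gamma(\al+1)\sin(\al\pi)}{\pi},\qquad
Z\equiv\{1\}\cup\{z\in\bT\setminus\{1\}\colon a'(z)=0\}.
\]
The set $Z$ is finite, because $|a'(z)|\to\infty$ as $z\to1$. Its image $a(Z)$ consists of the origin and the cusps of $\cR(a)$. In the absence of cusps, for instance when $f=1$, we have $a(Z)=\{0\}$.

Dai, Geary, and Kadanoff \cite{DGK} described, heuristically and numerically, the displacement of order $\frac{\log(n)}{n}$ of the eigenvalues for pure Fisher--Hartwig symbols. For the present class, Bogoya, B\"ottcher, and Grudsky \cite{BBG} obtained the first two terms for the \emph{inner} eigenvalues, those that stay away from zero. The expansion to all orders is the main theorem of Bogoya, Grudsky, and Serra-Capizzano \cite[Th.\,2.1]{BGS}, and it is the basis of their matrix-less algorithm.

The proof in \cite{BGS} is the only one we know. It takes from \cite[Lm.\,4.1 and Lm.\,4.2]{BBG} a representation of the determinant by a series of oscillatory integrals with a cutoff function, and expands each integral. It then tracks the exponents through an $n$th root, takes the existence and uniqueness of the solutions from \cite[Th.\,5.1]{BBG}, and concludes with an iteration, of which three rounds are carried out.

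Our argument replaces the integrals by one Taylor polynomial in two variables and Cauchy's inequality. After that, in the variable $w=\log z$, where $\la=a(z)$, the characteristic equation has the exact form $w=s+\frac1n\ph_n(w)$ with $\ph_n$ analytic and uniformly bounded. Lagrange's theorem gives at once the existence of the solution, its uniqueness, and a convergent series for it. The powers of $\log(n)$ come from a single Taylor shift at the end.

The tools are classical. Subtracting the singular part of a generating function is Darboux's method \cite[\S VI.11]{FS}. The determinant identity below is a case of the Baxter--Schmidt formula; its use in this problem, and the separation of a pole from the contribution of $t=1$, come from \cite{BBG}. The characteristic polynomials are, up to constants, Faber polynomials of the second kind \cite{SS}. For those of the first kind, Mi\~na-D\'iaz \cite[Th.\,2.4 and Rem.\,2.2]{MD} proved a leading-order analogue of our formula \eqref{eq:Det}, and noted that the expansion of the conformal map at a corner leads to further terms.

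In Section~\ref{sc:inner} we state and prove the theorem, compute the coefficients, and justify two corrections to the statement in \cite{BGS}. Section~\ref{sc:end} mentions what is not covered.

\section{Inner eigenvalues}\label{sc:inner}

An asymptotic expansion is understood as follows: for every $N$, keeping the finitely many terms in which the exponent of $\frac1n$ is at most $N$ leaves an error $O(n^{-N})$. Put $\om_n\equiv\exp(-\frac{2\pi\ii}{n})$, and fix on $\bT\setminus Z$ a continuous branch of
\[
p(z)\equiv\log\frac{a^2(z)}{c\,z^2a'(z)}.
\]
A different branch only shifts the index $j$ below. We now state the main result.

\begin{theorem}\label{th:Main}
Let $a$ satisfy \textup{(i)--(iii)}, and let $W_0$ be an open neighborhood of $a(Z)$; when $\cR(a)$ has no cusps, this is any open neighborhood of zero. For all large $n$ and every $j\in\{1,\ldots,n-1\}$ with $a(\om_n^j)\notin W_0$, the matrix $T_n(a)$ has an eigenvalue $\la_{j,n}=a(t_{j,n})$ such that $|t_{j,n}|>1$ and, uniformly in $j$,
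\begin{align}
t_{j,n}&\sim\om_n^j\,n^{\frac{\al+1}{n}}\bigg\{1+\sum_{r=0}^\infty\sum_{m=1}^\infty\sum_{\ell=0}^{m-1}p_{r,m,\ell}(\om_n^j)\frac{\log^\ell(n)}{n^{\al r+m}}\bigg\},\label{eq:P}\\
t_{j,n}&\sim\om_n^j\bigg\{1+\sum_{m=1}^\infty\frac{(\al+1)^m\log^m(n)}{m!\,n^m}+\sum_{r=0}^\infty\sum_{m=1}^\infty\sum_{\ell=0}^{m-1}q_{r,m,\ell}(\om_n^j)\frac{\log^\ell(n)}{n^{\al r+m}}\bigg\}.\label{eq:Q}
\end{align}
Moreover,
\begin{itemize}
\item the coefficients $p_{r,m,\ell}$ and $q_{r,m,\ell}$ are analytic at every point of $\bT\setminus Z$, they depend only on $a$ and the fixed branch of $p$, and $p_{0,1,0}=p$;
\item the eigenvalues $\la_{j,n}$ are simple and pairwise distinct;
\item for every open set $W_1\supset\ol{W_0}$ and all large $n$, each eigenvalue of $T_n(a)$ outside $W_1$ is one of the $\la_{j,n}$.
\end{itemize}
\end{theorem}

This is \cite[Th.\,2.1]{BGS}, with the last two items added and with two corrections, namely the first sum in \eqref{eq:Q} and the exclusion of the set $Z$. Remark~\ref{rm:Sharp} shows that the statement is false if either correction is dropped.

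We quote two textbook results. The first follows from Stirling's series \cite[Th.\,VI.1]{FS}, and the second is Lagrange's inversion theorem \cite[\S7.32]{WW}. The symbol $[t^n]$ denotes the $n$th Taylor coefficient at zero.

\begin{theorem}\label{th:Binom}
For each real $\gamma$ there are constants $e_k(\gamma)$, with $e_0(\gamma)=1$ and $e_1(\gamma)=\frac12\gamma(\gamma+1)$, such that
\[
[t^n](1-t)^\gamma\sim\frac{1}{\Gamma(-\gamma)}\sum_{k=0}^\infty\frac{e_k(\gamma)}{n^{\gamma+1+k}}.
\]
Here $1/\Gamma(-\gamma)=0$ for $\gamma=0,1,2,\ldots$
\end{theorem}

\begin{theorem}\label{th:Lagrange}
Let $u$ and $v$ be analytic on the closed disk $|w-s|\le\rho$, with $|u|<\rho$ there. Then the equation $w=s+u(w)$ has exactly one root $w$ in this disk, the root is simple, and
\[
v(w)=v(s)+\sum_{k=1}^\infty\frac1{k!}\,\frac{d^{k-1}}{ds^{k-1}}\big\{v'(s)u^k(s)\big\}.
\]
\end{theorem}

Property (iii) enters only through the next observation.

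\begin{lemma}\label{lm:Inj}
The function $a$, with $a(0)=\infty$, is one-to-one on $\ol\bD$. In particular, $a'(z)\ne0$ for $0<|z|<1$.
\end{lemma}

\begin{proof}
By the argument principle, the number of preimages in $\bD$ of a point $\la\notin\cR(a)$ is one plus the winding number of $a$ about $\la$. This number is $1$ outside $\cR(a)$ and is constant inside. On $\ol\bD\setminus\{1\}$ the function $a$ is small only near $t=1$, where $|\arg(a(t)/f(1))|<\frac\pi2$. Hence $a$ omits the value $-\varepsilon f(1)$ for small $\varepsilon>0$, and the constant is $0$. The open set $a(\bD)$ thus misses the inside of $\cR(a)$, and therefore also $\cR(a)$. So $a$ maps $\bD$ conformally onto the outside of $\cR(a)$ in the Riemann sphere. By Carath\'eodory's theorem \cite[Th.\,2.6]{Po}, a conformal map of $\bD$ onto a Jordan domain extends to a homeomorphism of the closures.
\end{proof}

The first step is the expansion of the characteristic polynomial.

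\begin{theorem}\label{th:Det}
Let $a$ satisfy \textup{(i)--(iii)} and put $\be_n(\la)\equiv[t^n]\frac{1}{b(t)-\la t}$. Then
\[
\det(T_n(a)-\la I)=(-1)^nf(0)^{n+1}\be_n(\la).
\]
There are constants $d_{r,m}$, depending only on $a$ and with $d_{0,0}=1$, for which the following holds. Let $\la_0\in\bC\setminus a(Z)$. If $\la_0=a(z_0)$ with $z_0\in\ol\bD$, and $z$ denotes the solution of $a(z)=\la$ near $z_0$, then
\begin{equation}\label{eq:Det}
\be_n(\la)+\frac{1}{z^{n+2}a'(z)}\sim\frac{c}{\la^2n^{\al+1}}\sum_{r,m=0}^\infty\frac{d_{r,m}}{\la^rn^{\al r+m}}
\end{equation}
uniformly for $\la$ in a neighborhood of $\la_0$. If $\la_0\notin a(\ol\bD)$, the same is true without the term containing $z$.
\end{theorem}

\begin{proof}
The lower triangular matrix $T_{n+1}(b-\la t)$ has $f(0)$ on its diagonal and maps $(\be_0,\ldots,\be_n)^\top$ to $(1,0,\ldots,0)^\top$. Deleting its first row and last column leaves $T_n(a)-\la I$. Cramer's rule for $\be_n$ now gives the first identity.

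To prove \eqref{eq:Det}, we remove the singularities of $\psi(t)\equiv1/(b(t)-\la t)$. Fix a small $\de\in(0,1)$, with $2\de<|z_0-1|$ if $z_0$ exists. All bounds below are uniform for $\la$ in a small fixed neighborhood of $\la_0$.

\emph{The point $t=1$.} We have $\psi(t)=F\big((1-t)^\al,1-t\big)$, where
\[
F(x,y)\equiv\frac{1}{xf(1-y)-\la(1-y)}=-\sum_{r=0}^\infty\frac{x^r}{\la^{r+1}}\,\frac{f^r(1-y)}{(1-y)^{r+1}}.
\]
Since $\la_0\neq0$ and $\de$ is small, the denominator stays away from zero on the convex set $|x|\le\de^\al$, $|y|\le\de$, $|1-y|\le1$. So every partial derivative of $F$ is continuous and bounded there. Given a positive integer $N$, take an integer $M\ge N/\al$, and let
\[
F_M(x,y)\equiv-\sum_{r+m<M}\frac{\kappa_{r,m}}{\la^{r+1}}\,x^ry^m,\qquad S(t)\equiv F_M\big((1-t)^\al,1-t\big),
\]
where $F_M$ is the Taylor polynomial of $F$ at the origin. The numbers $\kappa_{r,m}$ do not depend on $\la$, and $\kappa_{1,0}=f(1)$. By the chain rule, $(\psi-S)^{(N)}(t)$ is a linear combination, with constant coefficients, of the products
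\[
(1-t)^{\al r+m-N}\,\big(\partial_x^r\partial_y^m(F-F_M)\big)\big((1-t)^\al,1-t\big),\qquad r+m\le N.
\]
By Taylor's formula the second factor is $O(|1-t|^{\al(M-r-m)})$, so each product is $O(|1-t|^{\al M-N})$. Thus $(\psi-S)^{(N)}$ is bounded for $t\in\bD$ with $|t-1|<\de$.

\emph{The pole.} Let $K\equiv\{t\in\ol\bD\colon|t-1|\ge\de\}$. If $\la_0\notin a(\ol\bD)$, then $\psi$ is analytic in $(t,\la)$ near $K\times\{\la_0\}$, and we put $Q\equiv0$. Otherwise write $b(t)-a(z)t=(t-z)g(t,z)$. The function $g$ is analytic near $K\times\{z_0\}$ and $g(z,z)=za'(z)$. By Lemma~\ref{lm:Inj} and $z_0\notin Z$, it has no zeros on $K\times\{z_0\}$. Therefore, with
\[
Q(t)\equiv\frac{1}{za'(z)(t-z)},\qquad\text{the difference}\qquad
\psi(t)-Q(t)=\frac{g(t,z)^{-1}-g(z,z)^{-1}}{t-z}
\]
is analytic in $(t,z)$ near $K\times\{z_0\}$. In both cases $(\psi-Q)^{(N)}$ is bounded on $K$.

Clearly $S^{(N)}$ is bounded on $K$ and $Q^{(N)}$ is bounded for $|t-1|<\de$. Hence $R\equiv\psi-Q-S$ is analytic in $\bD$ with $R^{(N)}$ bounded, and Cauchy's inequality for $R^{(N)}$ gives $[t^n]R=O(n^{-N})$. That is,
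\[
\be_n(\la)-[t^n]Q=-\sum_{r+m<M}\frac{\kappa_{r,m}}{\la^{r+1}}\,[t^n](1-t)^{\al r+m}+O(n^{-N}).
\]
When the pole is present, $[t^n]Q=-1/(z^{n+2}a'(z))$. The terms with $r=0$ vanish for $n\ge M$. Applying Theorem~\ref{th:Binom} to the others gives \eqref{eq:Det}, whose leading term comes from $(r,m)=(1,0)$.
\end{proof}

The second step is to solve $\be_n(\la)=0$.

\begin{proof}[Proof of Theorem~\ref{th:Main}]
\emph{The equation.} Write $z=\e^w$ and $\ph(w)\equiv p(\e^w)$, and consider the compact set
\[
L\equiv\{-\ii\theta\colon 0<\theta<2\pi,\ a(\e^{-\ii\theta})\notin W_0\}.
\]
On $L$ the map $w\mapsto a(\e^w)$ is one-to-one and has nonzero derivative. By compactness, we can choose $\rho>0$ so that on the $3\rho$-neighborhood $V$ of $L$ this map is still one-to-one, the functions $\ph$ and $1/a(\e^w)$ are analytic and bounded, and \eqref{eq:Det} holds uniformly with $\la=a(z)$.

Multiply \eqref{eq:Det} by $z^2a'(z)$. The right side becomes $n^{-\al-1}\e^{-\ph(w)}$ times a series with leading term $1$. So for large $n$ we may take logarithms and write
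\begin{equation}\label{eq:Exact}
z^2a'(z)\,\be_n(a(z))+\e^{-nw}=n^{-\al-1}\e^{-\ph_n(w)}\qquad(w\in V),
\end{equation}
where $\ph_n$ is analytic in $V$ and, uniformly there,
\begin{equation}\label{eq:Phi}
\ph_n(w)\sim\ph(w)-\log\sum_{r,m=0}^\infty\frac{d_{r,m}}{a^r(\e^w)\,n^{\al r+m}}.
\end{equation}
The logarithm is to be expanded in powers of $n^{-\al}$ and $n^{-1}$. In particular, $|\ph_n|\le C$ in $V$, with $C$ independent of $n$. By \eqref{eq:Exact}, for $w\in V$ the number $a(\e^w)$ is an eigenvalue if and only if, for some integer $j$,
\begin{equation}\label{eq:Fix}
w=s+\frac{\ph_n(w)}{n},\qquad s\equiv-\frac{2\pi\ii j}{n}+\frac{(\al+1)\log(n)}{n}.
\end{equation}

\emph{Its solution.} Let $n$ be large and let $j$ be as in the theorem, which means $-\frac{2\pi\ii j}{n}\in L$. Then $s$ is within $\rho$ of $L$, and $C/n<\rho/2$. By Theorem~\ref{th:Lagrange}, equation \eqref{eq:Fix} has exactly one root $w_{j,n}$ with $|w_{j,n}-s|\le\rho$, and
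\begin{equation}\label{eq:Series}
t_{j,n}\equiv\e^{w_{j,n}}=\e^s+\sum_{k=1}^\infty\frac{1}{k!\,n^k}\,\frac{d^{k-1}}{ds^{k-1}}\big\{\e^s\ph_n^k(s)\big\}.
\end{equation}
Equation \eqref{eq:Fix} shows that $\operatorname{Re}w_{j,n}>0$ and that different indices $j$ give different roots, hence different eigenvalues $\la_{j,n}\equiv a(t_{j,n})$. As the roots are simple, \eqref{eq:Exact} shows that these eigenvalues are simple zeros of $\be_n$.

\emph{The expansion.} By Cauchy's inequality, the $k$th term of \eqref{eq:Series} has modulus at most $\rho\e^\rho|\e^s|\big(\frac{C}{\rho n}\big)^k$. So the terms with $k\ge N$ add up to $O(n^{-N})$. In the finitely many other terms we insert \eqref{eq:Phi}. This is allowed because uniform expansions of bounded analytic functions in $V$ can be multiplied and, by Cauchy's inequality again, differentiated in the $\rho$-neighborhood of $L$. We obtain
\begin{equation}\label{eq:NoLog}
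t_{j,n}\sim\e^s\bigg\{1+\sum_{r=0}^\infty\sum_{m=1}^\infty\frac{P_{r,m}(s)}{n^{\al r+m}}\bigg\},
\end{equation}
where $m\ge1$ because $k\ge1$. Each $P_{r,m}(w)$ is a polynomial in $\ph(w)$, $1/a(\e^w)$, and their derivatives, with coefficients determined by the constants in \eqref{eq:Det}, and $P_{0,1}=\ph$.

Now $\e^s=\om_n^jn^{\frac{\al+1}{n}}$, and Taylor's formula gives
\[
P_{r,m}(s)\sim\sum_{\ell=0}^\infty\frac{(\al+1)^\ell}{\ell!}\,P_{r,m}^{(\ell)}\Big(-\frac{2\pi\ii j}{n}\Big)\frac{\log^\ell(n)}{n^\ell}.
\]
Hence \eqref{eq:NoLog} is \eqref{eq:P}, with
\begin{equation}\label{eq:Coef}
p_{r,m,\ell}(\e^w)\equiv\frac{(\al+1)^\ell}{\ell!}\,P^{(\ell)}_{r,m-\ell}(w),\qquad0\le\ell\le m-1.
\end{equation}
These functions are analytic on $\bT\setminus Z$ and do not depend on $W_0$. Multiplying out the exponential series for $n^{\frac{\al+1}{n}}$ gives \eqref{eq:Q}.

\emph{No other eigenvalues.} Suppose that, for infinitely many $n$, some eigenvalue $\mu_n\notin W_1$ is not among the $\la_{j,n}$. Since $\|T_n(a)\|\le\max_{\bT}|a|$, we may assume that $\mu_n\to\la_0\notin\ol{W_0}$. As $\be_n(\mu_n)=0$ and $c\ne0$, the term containing $z$ must be present in \eqref{eq:Det}. Thus $\mu_n=a(z_n)$, where $z_n\to z_0$ and $z_n^n/n^{\al+1}$ has a finite nonzero limit. This forces $|z_0|=1$, so $z_n=\e^{w_n}$ with $w_n\to w_0\in L$. For large $n$ the point $w_n$ solves \eqref{eq:Fix} with some integer $j$, and $|w_n-s|\le C/n$. Then $-\frac{2\pi\ii j}{n}\to w_0$, so that eventually $0<j<n$ and $a(\om_n^j)\notin W_0$. By uniqueness $w_n=w_{j,n}$, a contradiction.
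\end{proof}

\subsection{The coefficients}

The proof also computes the coefficients. Let $D\equiv z\frac{d}{dz}$, and let $X$ and $Y$ be formal variables standing for $n^{-\al}$ and $n^{-1}$. Then \eqref{eq:Phi} and \eqref{eq:Series} say that
\[
\sum_{r\ge0,\,m\ge1}p_{r,m,0}\,X^rY^m=\sum_{k=1}^\infty\frac{Y^k}{k!}(1+D)^{k-1}\bigg(p-\log\sum_{r,m\ge0}\frac{d_{r,m}}{a^r}X^rY^m\bigg)^{k}.
\]
For rational $\al$, several pairs $(r,m)$ can share the same exponent, and this identity fixes our choice of coefficients. By \eqref{eq:Coef} and the binomial theorem, the terms without logarithms determine all the others:
\[
p_{r,m,\ell}=\frac{(\al+1)^\ell}{\ell!}D^\ell p_{r,m-\ell,0},\qquad
q_{r,m,\ell}=\frac{(\al+1)^\ell}{\ell!}(1+D)^\ell p_{r,m-\ell,0}.
\]
For example, $\kappa_{2,0}=f(1)^2$ and $\kappa_{1,1}=2f(1)-f'(1)$ give
\[
d_{1,0}=\frac{f(1)\Gamma(-\al)}{\Gamma(-2\al)},\qquad d_{0,1}=(\al+1)\Big(\frac\al2-2+\frac{f'(1)}{f(1)}\Big),
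\]
and consequently
\[
p_{1,1,0}=-\frac{d_{1,0}}{a},\qquad p_{0,2,1}=(\al+1)Dp,\qquad p_{0,2,0}=\frac{p^2}{2}+p\,Dp-d_{0,1}.
\]

\begin{remark}\label{rm:Sharp}
Both corrections to \cite[Th.\,2.1]{BGS} are necessary.

(a) The first sum in \eqref{eq:Q} is absent from that statement, although terms of this kind appear in its proof \cite[(2.5)]{BGS}. Without the sum we would have $t_{j,n}=\om_n^j+O(\frac1n)$, which contradicts \eqref{eq:P}.

(b) In \cite{BGS} the coefficients are said to belong to $C(\bT)$, and cusps are not mentioned, although the proof divides by $a'$. For a fixed $W_0\supset a(Z)$ we can make our coefficients continuous on $\bT$ by changing them where they are not used. However, no single function that serves as $p_{0,1,0}$ up to a point of $Z$ can be bounded near that point.

Indeed, suppose that eigenvalues $a(t_{j,n})$, numbered in any way, satisfy \eqref{eq:P} with first coefficient $\tilde p$. Fix a root of unity $\zeta\notin Z$, let $n$ run through the multiples of its order, and take $\om_n^j=\zeta$. Computing the limit of $t_{j,n}^n/n^{\al+1}$ from \eqref{eq:P} and from \eqref{eq:Det}, we get
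\[
\e^{\tilde p(\zeta)}=\frac{a^2(\zeta)}{c\,\zeta^2a'(\zeta)}.
\]
The right side tends to $0$ as $\zeta\to1$, and to $\infty$ as $\zeta$ approaches a zero of $a'$.

Such zeros are compatible with (i)--(iii). Take $f(t)=\e^{-\sigma t}$ with $\sigma=1-\frac\al2$. Then $\arg a(\e^{\ii\theta})=-\frac{\al\pi}{2}-\sigma(\theta+\sin\theta)$ decreases strictly on $(0,2\pi)$, by less than $2\pi$ in total, so $\cR(a)$ is a Jordan curve. On the other hand, $a'(-1)/a(-1)=1-\frac\al2-\sigma=0$.
\end{remark}

\section{Future work}\label{sc:end}

Our error constants depend on $W_0$. Thus the theorem says nothing about the extreme eigenvalues, which tend to zero and are the subject of \cite[Conj.\,3.1]{BGS}, or about eigenvalues tending to a cusp. It would be useful to know how fast $W_0$ may shrink with $n$ while the series \eqref{eq:Series} remains valid.

\begin{thebibliography}{9}

\bibitem{BBG}
\textsc{Bogoya, J.\,M., B\"ottcher, A., and Grudsky, S.\,M.}
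Asymptotics of individual eigenvalues of a class of large Hessenberg Toeplitz matrices.
\emph{Oper. Theory Adv. Appl. 220} (2012), 77--95. Results are numbered as quoted in \cite{BGS}.

\bibitem{BGS}
\textsc{Bogoya, M., Grudsky, S.\,M., and Serra-Capizzano, S.}
Fast non-Hermitian Toeplitz eigenvalue computations, joining matrix-less algorithms and FDE approximation matrices.
arXiv:2211.15506. All references are to the version of November 2022.

\bibitem{DGK}
\textsc{Dai, H., Geary, Z., and Kadanoff, L.\,P.}
Asymptotics of eigenvalues and eigenvectors of Toeplitz matrices.
\emph{J. Stat. Mech.} (2009), P05012. arXiv:0901.3436.

\bibitem{FS}
\textsc{Flajolet, P., and Sedgewick, R.}
\emph{Analytic Combinatorics}. Cambridge University Press, 2009.

\bibitem{MD}
\textsc{Mi\~na-D\'iaz, E.}
On the asymptotic behavior of Faber polynomials for domains with piecewise analytic boundary.
\emph{Constr. Approx. 29} (2009), 421--448. arXiv:0706.1806.

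\bibitem{Po}
\textsc{Pommerenke, Ch.}
\emph{Boundary Behaviour of Conformal Maps}. Springer, 1992.

\bibitem{SS}
\textsc{Saff, E.\,B., and Stylianopoulos, N.}
Asymptotics for Hessenberg matrices for the Bergman shift operator on Jordan regions.
arXiv:1205.4183 (2012).

\bibitem{WW}
\textsc{Whittaker, E.\,T., and Watson, G.\,N.}
\emph{A Course of Modern Analysis}, 4th ed. Cambridge University Press, 1927.

\end{thebibliography}
\end{document}
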